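# Counting Distinct Public Measures under Locally Private Range Predicates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study COUNT(DISTINCT $M$) queries on a table of $n$ users. The measure $M$ is public. The predicate is a range constraint on $d$ sensitive dimensions of size $m$, which are collected in one round under $\epsilon$-local differential privacy, before the query is known. All results concern worst-case root-mean-square error, for fixed $d$, $\epsilon\le1$ and large $n$.

For encoders that ignore the measure, we determine the optimal error up to a constant factor for every $m$ and $\epsilon$. We then show that reading the measure helps. Let $V=(1+\log_n m)^{2d}/\epsilon^2$. When $V=O(\log n)$, a one-bit mechanism in which users with equal measures test the same random predicate has error $O(nV/\log^3 n)$, and no one-round mechanism does better. For constant $\epsilon$ and $m=n^{\Theta(1)}$, the optimal error is therefore $\Theta(n/\log^3n)$, against $\Theta(n(\log\log n)^2/\log^2n)$ when the measure is ignored. Our bounds for general one-round mechanisms also match when $V\ge(\log n)^{1+c}$ for a fixed $c>0$. Between the two regimes they differ by a factor $O((\log\log n)^2)$.

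## 1 INTRODUCTION

Under local differential privacy (LDP), users randomize their data before a server sees it. Wang et al. [17] observed that an analytical query often aggregates an attribute that the server already knows, and only filters on sensitive ones. They gave mechanisms for SUM, COUNT and AVG in this setting. Their encoders never look at the measure, which enters only on the server, as a weight.

We ask how well one can answer a standard aggregate that is not a weighted sum, and whether it is then harmless for the encoder to ignore the measure.

**Example 1.1.** *A service knows which billing account each user belongs to, and an account may have many users. Age and salary are sensitive. To count the accounts that a campaign would reach, an analyst issues*

SELECT COUNT(DISTINCT Account) FROM $T$ WHERE Age $\in[25,45]$ AND Salary $\in$ [40K, 90K].

**Challenges.** Each account contributes the OR of its users' predicate values. Multiplying noisy per-user estimates gives an unbiased answer, but the variance is exponential in the size of the account. Population recovery [5, 16] offers biased estimators with much smaller variance, provided that every user reports on the right predicate. Here the predicate is not known at collection time. The hierarchy of [17] handles this by having each user sample a level independently, so the users of one account answer different questions.

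**Contributions.** Write $\ell=\ln n$. For $V\ge1$, define

$$\Psi(V)=\begin{cases}V/\ell^3, & V\le \ell,\\[2pt] \min\{1,\ \ln^2(eV/\ell)/\ell^2\}, & V>\ell,\end{cases}$$

and let

$$V_{\rm obl}=\frac{(\ln m)^{2d}}{\epsilon^2},\qquad V_{\rm key}=\frac{(1+\ln m/\ln n)^{2d}}{\epsilon^2}.$$

For fixed $d$, $m\ge3$, $\epsilon\le1$ and large $n$, we prove the following about one-round mechanisms.

- Among encoders that ignore the measure, the optimal error is $\Theta(n\Psi(V_{\rm obl}))$. It is attained by a new estimator on the reports of the HIO mechanism of [17].
- Every mechanism has error $\Omega(n\Psi(V_{\rm key}))$.
- Our *keyed-trial* mechanism, which uses the measure as a key to shared public randomness, attains this bound when $V_{\rm key}=O(\ell)$. The HIO reports attain it when $V_{\rm key}\ge\ell^{1+c}$ for a fixed $c>0$. In between, a gap of $O((\ln\ell)^2)$ remains.

In effect, reading the measure changes the base of the logarithm in the familiar factor $\log^{2d}m$ from a constant to $n$. Table 1 shows the consequences.

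| Range of $\gamma$ | Measure ignored | All one-round mechanisms |
|---|---|---|
| $0\le\gamma\le\frac1{2d}$ | $n\ell^{2d\gamma-3}$ | $n\ell^{-3}$ |
| $\frac1{2d}<\gamma\le1$ | $n(\ln\ell/\ell)^2$ | $n\ell^{-3}$ |
| $1<\gamma\le1+\frac1{2d}$ | $n(\ln\ell/\ell)^2$ | $n\ell^{2d(\gamma-1)-3}$ |
| $\gamma>1+\frac1{2d}$ | $n(\ln\ell/\ell)^2$ | $n(\ln\ell/\ell)^2$ |

**Table 1: Optimal error for constant $\epsilon\le 1$ and $\ln m=\Theta(\ell^\gamma)$ with $\gamma$ fixed. Every entry is tight up to a constant factor.**

The exponent 3 comes from the cube-root law of population recovery [5, 16], and we do not claim it as new. Our contribution is the cost of not knowing the predicate, for both classes of encoders, and the separation between the classes.

**Organization.** Section 2 fixes the model. Section 3 gives estimators for a single group. Sections 4 and 5 present the two mechanisms, and Section 6 the lower bounds. Section 7 discusses interaction and limitations, and Section 8 related work. Proofs are in Appendix A.

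## 2 PRELIMINARIES

### 2.1 Distinct-Count Queries

The table $T$ has $n$ tuples, one per user. A tuple $t$ has sensitive dimensions $t[D]\in[m]^d$ and a public measure $t[M]$ from an arbitrary set. A predicate $\mathsf C$ is a product of $d$ intervals, which we call a *box*.

The *group* of a measure value $x$ is $S_x=\{t:t[M]=x\}$. For a set $S$ of tuples and any predicate $\sigma$, let $N_S(\sigma)$ be 1 if no tuple of $S$ satisfies $\sigma$, and 0 otherwise. The answer to the query is

$$q=|\{t[M]:t[D]\in\mathsf C\}|=\sum_{\text{distinct }x}\big(1-N_{S_x}(\mathsf C)\big).$$

### 2.2 Local Differential Privacy

**Definition 1 (One-round LDP).** *Public coins are drawn independently of the table. Each user then sends one report, using independent private coins. The user's encoder $\mathcal A$ may depend on the public coins, the user's index and the measure column. With these fixed, it must satisfy $\Pr[\mathcal A(z)\in O]\le e^\epsilon\Pr[\mathcal A(z')\in O]$ for all $z,z'\in[m]^d$ and all events $O$.*

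**Definition 2.** *A mechanism is* measure-oblivious *if its encoders do not depend on the measure column.*

The server's estimate $\bar{\mathbf P}(q)$ may use the reports, the public coins, the measure column and $\mathsf C$. It may be biased and nonlinear.

### 2.3 Error Metric

The *error* of a mechanism is the maximum of $\mathbf E[(\bar{\mathbf P}(q)-q)^2]^{1/2}$ over tables and boxes.

Throughout, $m\ge3$, $0<\epsilon\le1$, and $n$ is at least a constant depending on $d$. Implied constants depend only on $d$ and on any constants in the hypotheses. The function $\Psi$ is nondecreasing and at least $\ell^{-3}$, and $\Psi(cV)=O(\Psi(V))$ for constant $c\geq 1$.

## 3 EMPTINESS ORACLES

Consider a group of $k$ users with unknown bits $v_1,\dots,v_k$. Suppose the server holds independent real variables $Y_1,\dots,Y_k$ with $\mathbf EY_i=v_i$ and $\mathbf{Var}\,Y_i\le V$, where $V\geq1$. An *emptiness oracle* is a function of $Y$ that estimates $\mathbb 1[v=0]$. It may depend on $k$ and $V$. Since there are at most $n$ groups, we can afford a second moment that is a small power of $n$.

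### 3.1 An Oracle for Every Noise Level

**Proposition 3.** *Let $\kappa=10^{-6}/\Psi(V)$. For every $k$ there is an oracle $F_k$ with absolute bias at most $k/\kappa$ and second moment at most $\sqrt n$.*

### 3.2 An Oracle with Very Small Bias

The next lemma is a form of the complex-analytic duality used for population recovery in [5, 13, 16]. We write $\|\nu\|$ for the total variation norm of a measure.

**Lemma 4.** *Let $0<a\le1/2$ and $\lambda>0$. Let $E$ be the arc $\{e^{i\xi}:|\xi|\le a\}$ or the segment $[1-a,1]$. There is a complex measure $\nu$ on $E$, real in the case of the segment, with $\|\nu\|\le e^{\pi\lambda/a}$ and*

$$\Big|\int z^s\,d\nu(z)-\mathbb 1[s=0]\Big|\le e^{-\lambda}\qquad\text{for all integers }s\ge0.$$

With $\nu$ on the arc, define $F^{\lambda,a}(Y)=\operatorname{Re}\int\prod_i\big(1+(z-1)Y_i\big)\,d\nu(z)$.

**Proposition 5.** *The oracle $F^{\lambda,a}$ has absolute bias at most $e^{-\lambda}$ and second moment at most $\exp(2\pi\lambda/a+kVa^2)$.*

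## 4 DISTINCT COUNTS FROM HIO REPORTS

In HIO [17, Algorithm 2], each user independently picks one of $O(\log^dm)$ levels of a product hierarchy and reports a cell of that level through a frequency oracle. Running its COUNT estimator on the single report of user $t$ gives an unbiased estimate $Y_t$ of $\mathbb 1[t[D]\in\mathsf C]$.

The decomposition of a box has $O(1)$ cells on each level, and each cell estimate is $O(1/\epsilon)$ in absolute value. Hence $|Y_t|=O(\log^dm/\epsilon)$, and $\mathbf{Var}\,Y_t=O(V_{\rm obl})$. With this variance bound in Proposition 3, we output

$$\bar{\mathbf P}(q)=\sum_{\text{distinct }x}\Big(1-F_{|S_x|}\big((Y_t)_{t\in S_x}\big)\Big).$$

**Theorem 6 (HIO for distinct counts).** *This mechanism is $\epsilon$-LDP and measure-oblivious, and has error $O(n\Psi(V_{\rm obl}))$.*

## 5 KEYED TRIALS

If there were only $n^{0.1}$ boxes, each group could report on one random box. This would multiply the second moments by $n^{0.1}$, which we can afford. When $m\ge n$ there are too many boxes, and a group can guess only about $\log n$ bits of the query. We therefore let each group guess the query on a few levels of a hierarchy, and extrapolate to the remaining levels.

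In this section we assume $V_{\rm key}\le\ell^{3/2}$, so that $\ln m\le\ell^{7/4}$.

### 5.1 Tests and Trials

Place $[m]$ in order on the leaves of a tree with fan-out $b=\lceil\ell\rceil$ and height $h=\lceil\log_bm\rceil\le\ell^{7/4}$. Let $H$ be a public, uniformly random hash function from tree nodes to $[B]$, where $B=\lceil\ell^8\rceil$.

A *test* consists of a depth $j\in\{0,\dots,h-1\}$, a hash value, and an interval of child positions. A leaf passes the test if its ancestor at depth $j$ has that hash value and its path continues to a child in that interval. We add a null test, which no leaf passes. The set $\mathcal T$ of tests has size at most $hBb^2+1\le\ell^{12}$.

A *trial* is a $d\times w$ array of tests, where $w=\lfloor\ell/(100d\ln\ell)\rfloor$. A tuple satisfies the trial if, for every $j$, its $j$-th dimension passes some test in row $j$. The number of trials is

$$Q=|\mathcal T|^{dw}\le n^{0.12}.$$

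### 5.2 Query Rewriting with Trials

A *run* is the set of leaves below some consecutive children of one node. Every interval is a union of at most $2h$ runs. Given $H$, each run determines a test that accepts the run, and accepts other leaves only through a hash collision.

For a box $\mathsf C$, let $\tau_{j,1},\dots,\tau_{j,2h}$ be the tests of its $j$-th interval, padded with null tests. Let $\tilde{\mathsf C}$ be the set of points whose $j$-th coordinate passes one of these tests for every $j$. Then $\mathsf C\subseteq\tilde{\mathsf C}$, and

$$\Pr_H[z\in\tilde{\mathsf C}]\le2h/B\qquad\text{for each }z\notin\mathsf C.\tag{1}$$

A trial has room for only $w$ tests per dimension, and $\tilde{\mathsf C}$ may need $2h$. Set

$$\rho=\min\Big\{\frac12,\ \frac{w}{12h}\Big\},\qquad\text{so that}\qquad\frac1\rho=O\Big(1+\frac{\ln m}{\ln n}\Big).$$

**Proposition 7 (Query rewriting).** *Let $\lambda\ge1$, and suppose that $\lambda^*=(8/\rho)^d\lambda$ is at most $w$. For every $H$ and $\mathsf C$ there are real coefficients $c_\lambda(\sigma)$, indexed by trials, such that $\|c_\lambda\|_1\le e^{\lambda^*/2}$ and, for every set $S$ of tuples,*

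$$\Big|\sum_\sigma c_\lambda(\sigma)N_S(\sigma)-N_S(\tilde{\mathsf C})\Big|\le2d\,e^{-\lambda}.$$

### 5.3 Keyed-Trial (KT) Mechanism

The coefficients amplify the bias of the emptiness oracle by up to $e^{\lambda^*/2}$, so we use the oracle of Proposition 5 with bias $e^{-\lambda^*}$. Let

$$\kappa=10^{-6}\epsilon^2(\rho/8)^{2d}\ell^3=\Omega(\ell^3/V_{\rm key}).$$

> **Algorithm 1: KT mechanism**
>
> **Public coins:** $H$, and an independent uniformly random trial $\sigma_x$ for each measure value $x$.
>
> **Client side:** Encode $t[D]$.
> 1. Let $v=1$ if $t[D]$ satisfies $\sigma_{t[M]}$, and $v=0$ otherwise.
> 2. Send $o_t=v$ with probability $e^\epsilon/(e^\epsilon+1)$, and $o_t=1-v$ otherwise.
>
> **Server side:** Query with box $\mathsf C$.
> 1. Let $Y_t=((e^\epsilon+1)o_t-1)/(e^\epsilon-1)$ for each user.
> 2. For each nonempty group $S_x$, of size $k$: if $k>\kappa$, set $X_x=0$. Otherwise let $\lambda=\ln(e\kappa/k)$, $\lambda^*=(8/\rho)^d\lambda$ and $a=100\lambda^*/\ell$, and set
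> $$X_x=Q\cdot c_\lambda(\sigma_x)\cdot F^{\lambda^*,a}\big((Y_t)_{t\in S_x}\big).$$
> 3. Output $\sum_x(1-X_x)$.

An encoder needs only its own user's measure, and does not need the group size.

**Theorem 8 (KT).** *If $V_{\rm key}\le\ell^{3/2}$, then KT is $\epsilon$-LDP, sends one bit per user, and has error $O(nV_{\rm key}/\ell^3)$.*

## 6 LOWER BOUNDS

### 6.1 What One Report Says about a Random Box

Let $\beta=2^{1-d}$. For $y\in[m]^d$, let $\mathsf C_y=\{z:z_j>y_j\text{ for all }j\}$.

**Proposition 9.** *There are a random point $y$ and distributions $P_y^0,P_y^1$ on $[m]^d$ with $P^0_y(\mathsf C_y)=0$ and $P_y^1(\mathsf C_y)=\beta$ such that the following holds. For every $\epsilon$-LDP encoder $\mathcal A$ independent of $y$, the divergence $\gamma(y)=\chi^2(\mathcal A(P^1_y)\,\|\,\mathcal A(P^0_y))$ is $O(\epsilon^2)$ for every $y$, and*

$$\big(\mathbf E_y\,\gamma(y)^s\big)^{1/s}=O\big(\epsilon^2(s/\ln m)^{2d}\big)\qquad\text{uniformly in }s\ge1.$$

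The two classes of mechanisms correspond to two values of $s$. If the measure is ignored, the adversary can group users at random, so only the average user matters and $s=1$. Otherwise a whole group may be tuned to the same $y$. We must then control all $n$ users at once, which takes $s=\ell$.

### 6.2 Groups That Cannot Be Told Apart

Write $|v|$ for the number of ones in $v$.

**Proposition 10.** *Let $V\ge1$, and let $c_0\ge1$ be a constant. There are an integer $k=O(1/\Psi(V))$, distributions $\mu,\mu'$ on $\{0,1\}^k$, and numbers $a_0,\dots,a_k\ge0$ with the following properties.*

*i) $\mathbf E_\mu(1-\beta)^{|v|}-\mathbf E_{\mu'}(1-\beta)^{|v|}\ge2\beta/3$.*

*ii) Given $v$, draw report $i$ independently from $R_i^{v_i}$, where $\chi^2(R_i^1\|R_i^0)=\gamma_i<\infty$. The squared total variation distance between the laws of the reports under $\mu$ and $\mu'$ is at most $\sum_{J\subseteq[k]}a_{|J|}\prod_{i\in J}\gamma_i$.*

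*iii) $\sum_j\binom kja_j(c_0/V)^j\le2n^{-3}$.*

**Theorem 11.** *Every one-round $\epsilon$-LDP mechanism has error $\Omega(n\Psi(V_{\rm key}))$. Every measure-oblivious one has error $\Omega(n\Psi(V_{\rm obl}))$.*

### 6.3 Performance Comparison

**Corollary 12.** *The optimal error of measure-oblivious mechanisms is $\Theta(n\Psi(V_{\rm obl}))$. The optimal error of all one-round mechanisms is $\Theta(n\Psi(V_{\rm key}))$ if $V_{\rm key}=O(\ell)$, or if $V_{\rm key}\ge\ell^{1+c}$ for a fixed $c>0$. In all cases it is within a factor $O((\ln\ell)^2)$ of $n\Psi(V_{\rm key})$.*

## 7 EXTENSIONS AND DISCUSSION

**Interaction.** For domains of polynomial size, KT remains optimal in a much larger class.

**Corollary 13.** *Fix in advance a nonempty box other than $[m]^d$. Every interactive protocol whose finite public transcript is $\epsilon$-differentially private in each user's dimensions has error $\Omega(n\Psi(\epsilon^{-2}))$. If $m\le n^{O(1)}$ and $\epsilon^{-2}=O(\ell)$, then KT attains this bound.*

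**Several measures.** KT is tied to one measure column. Theorem 6 applies to any public column or expression chosen after collection.

**Limitations.** The results are asymptotic and the constants are large. We make no claims about running time and report no experiments. We do not know the exact order of the optimal error when $V_{\rm key}/\ell$ tends to infinity more slowly than every power of $\ell$.

## 8 RELATED WORK

**Range queries under LDP.** The data model is that of Wang et al. [17]. Mechanisms for range counts appear in [4, 17, 19]. Edmonds et al. [6] prove lower bounds for linear queries through factorization norms, and Liu et al. [12] obtain sharp rates for distribution functions. These works concern linear statistics.

The kernel $1/u$ behind Proposition 9 is the classical witness for the triangular truncation [11]. Our argument additionally uses the growth of its $\ell_p$ norm in $p$.

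**Distinct counts.** Chen et al. [3] show that counting distinct *private* values in one round has error $\Omega(n)$ for constant $\epsilon$. In our problem the values are public and the selection is private, and $o(n)$ error is possible. Knop and Steinke [10] assume a trusted curator. Hehir et al. [8] merge noisy sketches of sets that are fixed at collection time.

Making random choices by hashing the counted value is familiar from distinct sampling [7]. Comparing integers through hashed prefixes goes back to Nisan [14].

**Population recovery.** This is the closest technical work. Polyanskiy et al. [16] and De et al. [5] show that, at constant noise, estimating the probability of one $k$-bit string to accuracy $\delta$ takes $\exp(\Theta(k^{1/3}\log^{2/3}(1/\delta)))$ samples when $k$ is large enough. This is essentially our problem with a known predicate and groups of equal size. Proposition 5 restates their upper bound in the form we need.

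Proposition 7 applies lossy population recovery [13, 16] once per dimension, treating the tests left out of a trial as erasures. Propositions 3 and 10 use Chebyshev approximation and moment matching, as in [15, 18].

## 9 CONCLUSIONS

For distinct counts, the public measure is useful to the encoder as well as to the server. With fixed $d$, constant $\epsilon\le1$ and $m=n^{\Theta(1)}$, sharing randomness within each group lowers the optimal one-round error by a factor $\Theta(\log n\,(\log\log n)^2)$. The resulting error has the same order as when the query is known in advance.

## A PROOFS

We write $\Lambda=\ln(e\max\{1,V/\ell\})$.

**Proof of Proposition 3:**
If $k>\kappa$, take $F_k=0$. This covers the case $\Psi(V)=1$. Otherwise let $u=\kappa/k\ge1$ and $r=\lceil\sqrt k\ln(eu)\rceil\le2\sqrt k\ln(eu)$. With $\mathrm{Ch}_r$ the Chebyshev polynomial of degree $r$, put

$$p(s)=\frac{\mathrm{Ch}_r(1+2(1-s)/k)}{\mathrm{Ch}_r(1+2/k)}.$$

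Then $p(0)=1$ and $|p|\le1$ on $[0,k]$. The denominator is at least $\frac12(1+2/\sqrt k)^r\ge\frac12e^{r/\sqrt k}$. Hence $|p|\le2/(eu)\le k/\kappa$ on $[1,k]$.

Let $F_k$ be the multi-affine polynomial that agrees with $v\mapsto p(|v|)$ on $\{0,1\}^k$. By independence, $\mathbf EF_k(Y)=p(|v|)$, which gives the bias bound.

Expand $F_k$ around $v$. The coefficient of $\prod_{i\in J}(Y_i-v_i)$ is a finite difference of $p$ of order $j=|J|$, taken inside $[0,k]$. It is therefore bounded by $\max_{[0,k]}|p^{(j)}|$, and vanishes for $j>r$.

V. Markov's inequality [2] states that a polynomial of degree at most $r$ bounded by 1 on $[-1,1]$ has $j$-th derivative bounded there by $\mathrm{Ch}_r^{(j)}(1)\le r^{2j}/j!$. So the coefficient is at most $(2r^2/k)^j/j!$ in absolute value. The products are orthogonal, and thus

$$\mathbf EF_k^2\le\sum_{j\le r}\binom kjV^j\frac{(2r^2/k)^{2j}}{(j!)^2}\le\sum_{j\le r}\frac{(4r^4V/k)^j}{(j!)^3}.$$

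For $u\ge1$ we have $\ln(eu)\le1.5\sqrt u$ and $\ln^4(eu)\le13u$. Hence $r\le3\sqrt\kappa$ and $4r^4/k\le1000\kappa$. With $z=10(\kappa V)^{1/3}$, and for every $s\ge1$,

$$\mathbf EF_k^2\le\Big(\sum_{j\le r}z^j/j!\Big)^3\le s^{3r}e^{3z/s}.$$

If $V\le\ell$, then $z=\ell/10$, and $s=1$ gives $n^{0.3}$. If $V>\ell$, then $\kappa=10^{-6}\ell^2/\Lambda^2$. Taking $s=e^{\Lambda/3}$ gives $z/s\le\ell/10$ and $s^{3r}\le n^{0.003}$. Both bounds are below $\sqrt n$. □

**Proof of Lemma 4:**
First, $E$ has harmonic measure at least $a/\pi$ at the origin, in the unit disc for the arc and in the slit disc for the segment. For the arc this is immediate.

For the segment, put $\alpha=a/(2-a)$. The map $z\mapsto\big((\frac{1-z}{1+z})^2-\alpha^2\big)^{1/2}$ takes the slit disc to the right half-plane, the slit to $i[-\alpha,\alpha]$, and $0$ to $\sqrt{1-\alpha^2}$. The harmonic measure is therefore $\frac2\pi\arcsin\alpha\ge a/\pi$.

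For a polynomial $A$, let $\|A\|_1$ be the sum of the moduli of its coefficients, and let $\|A\|_E=\max_E|A|$. We have $|A|\le\|A\|_1$ on the disc. Since $\ln|A|$ is subharmonic,

$$|A(0)|\le\|A\|_1^{1-a/\pi}\|A\|_E^{a/\pi}.$$

If $\|A\|_E\le e^{-\pi\lambda/a}\|A\|_1$, this gives $|A(0)|\le e^{-\lambda}\|A\|_1$. Otherwise $|A(0)|\le\|A\|_1\le e^{\pi\lambda/a}\|A\|_E$. In both cases,

$$|A(0)|\le e^{-\lambda}\|A\|_1+e^{\pi\lambda/a}\|A\|_E.$$

By the Hahn–Banach theorem, $A\mapsto A(0)$ extends to $\ell_1\oplus C(E)$ with the same bound. The extension is given by a sequence $\eta$ with $\|\eta\|_\infty\le e^{-\lambda}$ and a measure $\nu$ with $\|\nu\|\le e^{\pi\lambda/a}$. Taking $A=z^s$ gives $\mathbb 1[s=0]=\eta_s+\int z^sd\nu$. For the segment, replace $\nu$ by its real part. □

**Proof of Proposition 5:**
For $z$ on the arc, $\prod_i(1+(z-1)Y_i)$ has mean $z^{|v|}$. Its second absolute moment is $\prod_i(1+|z-1|^2\mathbf{Var}\,Y_i)\le e^{kVa^2}$. Integrate against $\nu$, using Lemma 4 and Minkowski's inequality. □

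**Proof of Theorem 6:**
The encoder is that of HIO. By Proposition 3, the total bias is at most $\sum_x|S_x|/\kappa=n/\kappa=O(n\Psi(V_{\rm obl}))$. The groups are independent, so the variance is at most $n^{3/2}$. Finally, $n^{3/4}=O(n/\ell^3)$. □

**Proof of Proposition 7:**
Let $\lambda_j=(8/\rho)^{j-1}\lambda$, so that $\lambda_{d+1}=\lambda^*$. Since $8/\rho\ge16$, for $1\le j\le d$ we have

$$\sum_{i\le j}\frac{\pi\lambda_i}\rho\le\frac{\lambda_{j+1}}2,\qquad\Big(\frac\pi\rho+1\Big)\lambda_j\le\frac{\lambda_{j+1}}2\le\frac w2.\tag{2}$$

*One dimension.* Let $\nu_j$ be the measure of Lemma 4 for the segment $[1-\rho,1]$ and the parameter $\lambda_j$. For $A\subseteq[2h]$, put

$$c_j(A)=\int(1-u)^{|A|}u^{2h-|A|}\,d\nu_j(u).$$

The integrand is the law of a random subset that contains each element independently with probability $1-u\le\rho$. Hence $\sum_A|c_j(A)|\le e^{\pi\lambda_j/\rho}$. Also, for each $J\subseteq[2h]$, the sum of $c_j(A)$ over sets $A$ disjoint from $J$ is $\int u^{|J|}d\nu_j$.

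The random subset has more than $w$ elements with probability at most $(2eh\rho/w)^w\le2^{-w}$. By (2), such sets carry total absolute weight at most $e^{\pi\lambda_j/\rho}2^{-w}\le e^{-\lambda_j}$. Therefore, for every $J$,

$$\Big|\sum_{|A|\le w}c_j(A)\,\mathbb 1[A\cap J=\emptyset]-\mathbb 1[J=\emptyset]\Big|\le2e^{-\lambda_j}.\tag{3}$$

*All dimensions.* For $A_1,\dots,A_d\subseteq[2h]$, consider the predicate that the $j$-th coordinate passes some $\tau_{j,s}$ with $s\in A_j$, for every $j$. Let $N(A_1,\dots,A_d)$ be the value of $N_S$ on this predicate. Then $N([2h],\dots,[2h])=N_S(\tilde{\mathsf C})$.

Fix all the sets except $A_j$. Let $J$ consist of the indices $s$ such that $\tau_{j,s}$ is passed by a tuple of $S$ that meets the other $d-1$ conditions. Then $N=\mathbb 1[A_j\cap J=\emptyset]$, and the choice $A_j=[2h]$ gives $\mathbb 1[J=\emptyset]$.

We may thus apply (3) for $j=1,\dots,d$ in turn, each time replacing the argument $[2h]$ by a combination of sets of size at most $w$. The first step has error at most $2e^{-\lambda}$. At step $j\ge2$, the coefficients already present have total absolute weight at most $e^{\lambda_j/2}$, by (2). That step therefore adds an error of at most $2e^{-\lambda_j/2}\le2e^{-\lambda}$.

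The final coefficients are $\prod_jc_j(A_j)$. They do not depend on $S$, and their total absolute weight is at most $e^{\lambda^*/2}$. Each remaining predicate is a trial once its rows are listed in order and padded with null tests. Collecting coefficients by trial gives $c_\lambda$. □

**Proof of Theorem 8:**
With the public coins and the measure fixed, the encoder is randomized response on one bit, so it is $\epsilon$-LDP. Given the trial, $Y_t$ is unbiased for that bit and has variance $e^\epsilon/(e^\epsilon-1)^2\le\epsilon^{-2}$.

Fix $H$ and a group of size $k\le\kappa$. Since $\rho^{-d}=O(\ell^{3/4})$ and $\kappa\le\ell^3$, we have $\lambda^*=O(\ell^{3/4}\ln\ell)$. For large $n$, this gives $\lambda^*\le w\le\ell/100$ and $a\le1/2$. So Propositions 5 and 7 apply.

*Bias.* The trial is uniform among $Q$ choices. Hence

$$|\mathbf EX_x-N_{S_x}(\tilde{\mathsf C})|\le2de^{-\lambda}+\|c_\lambda\|_1e^{-\lambda^*}\le(2d+1)k/\kappa.$$

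The final bound also holds for groups with $k>\kappa$.

*Variance.* We have $k\lambda^2=k\ln^2(e\kappa/k)\le2\kappa$. For every trial, the logarithm of the oracle's second moment is thus at most

$$\frac{2\pi\ell}{100}+\frac{10^4(8/\rho)^{2d}\cdot2\kappa}{\epsilon^2\ell^2}=\frac{(2\pi+2)\ell}{100}\le\frac\ell{10}.$$

It follows that

$$\mathbf EX_x^2\le Q\,\|c_\lambda\|_1^2\,n^{0.1}\le n^{0.12+0.01+0.1}\le n^{1/4}.$$

Given $H$, the groups are independent. The output therefore estimates the distinct count $\tilde q$ for $\tilde{\mathsf C}$ with bias at most $(2d+1)n/\kappa$ and variance at most $n^{5/4}$.

*Collisions.* The difference $\tilde q-q$ is nonnegative and at most the number of users in $\tilde{\mathsf C}\setminus\mathsf C$. That number is at most $n$, and by (1) its mean is at most $2hn/B$. So $\mathbf E(\tilde q-q)^2\le2hn^2/B\le2n^2/\ell^6$.

The total error is $O(n/\kappa+n^{5/8}+n/\ell^3)=O(nV_{\rm key}/\ell^3)$. □

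**Proof of Proposition 9:**
Let $u_0=\lfloor m/3\rfloor$ and $Z=\sum_{u=1}^{u_0}1/u\ge(\ln m)/3$. Choose $y$ uniformly from $\{u_0+1,\dots,m-u_0\}^d$, a set of at least $(m/3)^d$ points.

To sample from $P_y^0$ or $P_y^1$, draw $|u_1|,\dots,|u_d|$ independently from $[u_0]$, giving the value $u$ probability $1/(Zu)$. Choose the signs uniformly among the patterns with product $-1$ for $P_y^0$, or with product $+1$ for $P_y^1$. Output $y+u$. The two probabilities of $\mathsf C_y$ are as stated, and

$$P_y^1(y+u)-P_y^0(y+u)=\beta Z^{-d}\prod_j\frac1{u_j}.$$

Define an operator on functions on $[m]$ by $\mathcal Kf(y)=\sum_{0<|z-y|\le u_0}f(z)/(z-y)$, with $z$ ranging over $[m]$. For $p\ge2$, convolution with $1/u$ ($u\ne0$) has norm $\pi\cot(\pi/2p)\le2p$ on $\ell_p(\mathbb Z)$ [1].

On $[m]$, that convolution differs from $\mathcal K$, up to sign, by a kernel supported on $u_0<|u|<m$. This kernel has $\ell_1$ norm at most $2\ln4<3$. So $\mathcal K$ has norm at most $4p$ on $\ell_p([m])$. Applying this one coordinate at a time, $\mathcal K^{\otimes d}$ has norm at most $(4p)^d$.

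Let $R$ be the law of $\mathcal A(z_0)$ for a fixed $z_0$. Write the density of $\mathcal A(z)$ with respect to $R$, at the output $o$, as $1+f_o(z)$. Privacy gives $|f_o|\le2\epsilon$ and $1+f_o\ge1/e$. Consequently,

$$\gamma(y)\le e\int\big(\mathbf E_{P_y^1}f_o-\mathbf E_{P_y^0}f_o\big)^2dR(o)=e\beta^2Z^{-2d}\int\big(\mathcal K^{\otimes d}f_o(y)\big)^2dR(o).$$

The first expression is at most $16e\epsilon^2$. For the moments, take $p=2s$. For each $o$,

$$\big(\mathbf E_y|\mathcal K^{\otimes d}f_o(y)|^p\big)^{1/p}\le3^{d/p}(4p)^d\cdot2\epsilon.$$

Minkowski's inequality in $L^s$, applied to the integral over $o$, completes the proof. □

**Proof of Proposition 10:**
Set

$$r=\lceil3\ell/\Lambda\rceil\le4\ell,\qquad K=6r^2/\beta,\qquad k=\big\lceil36e^24^dc_0\,r^2\max\{1,\ell/V\}\big\rceil.$$

Then $K$ is an integer, $K\le k$, and $k=O(1/\Psi(V))$.

We use the following fact [15]. Suppose a polynomial takes values in $[b_1,b_2]$ at $0,1,\dots,K$, and its derivative has modulus at least $c$ somewhere in $[0,K]$. Then its degree is at least $\sqrt{cK/(c+b_2-b_1)}$.

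Suppose a polynomial is within $\beta/3$ of $(1-\beta)^s$ on $\{0,\dots,K\}$, with the convention $0^0=1$. It drops by at least $\beta/3$ between 0 and 1, and its values at these integers lie in $[-\beta/3,1+\beta/3]$. So its degree is at least $\sqrt{\beta K/6}=r$.

By linear programming duality, there is a function $\Delta$ on $\{0,\dots,K\}$ with $\|\Delta\|_1=1$ that is orthogonal to all polynomials of degree less than $r$ and satisfies $\sum_s\Delta(s)(1-\beta)^s\ge\beta/3$. In particular, $2\Delta_+$ and $2\Delta_-$ are probability distributions.

Under $\mu$, draw $s$ from $2\Delta_+$ and let $v$ be a uniformly random vector with $s$ ones. Define $\mu'$ in the same way from $2\Delta_-$. This proves i).

For ii), write $dR_i^1/dR_i^0=1+g_i$. Under $R_i^0$, the function $g_i$ has mean 0 and second moment $\gamma_i$. The density of the reports with respect to $\bigotimes_iR_i^0$ is

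$$\sum_J\Pr[v_i=1\text{ for all }i\in J]\prod_{i\in J}g_i.$$

For $|J|=j$, the probability equals $\mathbf E\binom sj/\binom kj$ and lies in $[0,(K/k)^j]$. For $j<r$ it is the same under $\mu$ and $\mu'$. The products are orthogonal, so Cauchy–Schwarz gives ii), with $a_j=(K/k)^{2j}$ for $j\ge r$ and $a_j=0$ otherwise.

For iii), we have $\binom kj\le(ek/r)^j$ when $j\ge r$. The sum is therefore at most $\sum_{j\ge r}\eta^j$, where

$$\eta=\frac{ec_0K^2}{krV}\le\frac{r}{4e\max\{V,\ell\}}\le e^{-\Lambda}\le\frac1e.$$

This is at most $2e^{-\Lambda r}\le2n^{-3}$. □

**Proof of Theorem 11:**
Let $V=V_{\rm key}$ for the first claim and $V=V_{\rm obl}$ for the second. Apply Proposition 10 with a sufficiently large constant $c_0$.

Assign the users uniformly at random to $g=\lfloor n/k\rfloor$ groups of size $k$ and one leftover group, with distinct measure values. Independently draw $y$ as in Proposition 9. The query is $\mathsf C_y$.

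Under the first hypothesis, each full group independently draws $v$ from $\mu$, and its $i$-th user draws dimensions from $P_y^{v_i}$. Under the second hypothesis, $\mu'$ is used instead. Leftover users always draw from $P_y^0$.

The server's view consists of the assignment, $y$, the public coins and the reports. The first three have the same law under both hypotheses, and given them the groups are independent. Let $\gamma_t$ be the divergence of Proposition 9 for the encoder of user $t$.

*General mechanisms.* Fix the assignment and the public coins, and take $s=\ell$ in Proposition 9. By Markov's inequality, $\gamma_t$ exceeds $e^2$ times its $L^\ell$ norm with probability at most $n^{-2}$. Combine this with the pointwise bound $O(\epsilon^2)$ and a union bound. With probability at least $1-1/n$, every user has

$$\gamma_t=O\big(\epsilon^2\min\{1,\ell/\ln m\}^{2d}\big),\qquad\text{and hence}\qquad\gamma_t\le c_0/V_{\rm key}.$$

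On this event, ii) and iii) bound the total variation distance for each group by $\sqrt2\,n^{-3/2}$.

*Measure-oblivious mechanisms.* Here $\gamma_t$ does not depend on the assignment. Take $s=1$ in Proposition 9. With probability at least $0.9$ over $y$ and the public coins, the average $\bar\gamma$ of the $\gamma_t$ is at most $c_0/V_{\rm obl}$.

By Maclaurin's inequality, the product of $\gamma_t$ over a uniformly random set of $j$ users has mean at most $\bar\gamma^j$. So ii), iii) and Jensen's inequality bound the distance for each group by $\sqrt2\,n^{-3/2}$ on average over the assignment.

*Testing.* In both cases, the two views are within total variation distance $0.1+2n^{-1/2}\le0.2$. Under each hypothesis the true answer $q$ is binomial with $g$ trials. By i), the two means differ by at least $2\beta g/3$.

Suppose the mechanism has error at most $\beta g/100$. Then $|\bar{\mathbf P}(q)-q|<\beta g/6$ with probability at least $0.99$. Since $g=\Omega(n/\ell^3)$, we also have $|q-\mathbf Eq|<\beta g/6$ with probability at least $0.99$. Comparing the estimate with the midpoint of the two means then identifies each hypothesis with probability at least $0.98$. This contradicts the bound on the distance. So the error exceeds $\beta g/100=\Omega(n\Psi(V))$. □

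**Proof of Corollary 12:**
Theorems 6 and 11 give the first claim. Theorems 8 and 11 give the case $V_{\rm key}=O(\ell)$. If $V_{\rm key}>\ell$, then $V_{\rm obl}\le\ell^{2d}V_{\rm key}$ implies

$$\frac{\Psi(V_{\rm obl})}{\Psi(V_{\rm key})}\le\Big(1+\frac{2d\ln\ell}{\ln(eV_{\rm key}/\ell)}\Big)^2.$$

This ratio is always $O((\ln\ell)^2)$, and it is $O(1)$ when $V_{\rm key}\ge\ell^{1+c}$. Theorems 6 and 11 give the remaining claims. □

**Proof of Corollary 13:**
Restrict each user to one point outside the box or one point inside it, as selected by a bit $v_t$. We use the simulation of Kairouz et al. [9], whose proof is short.

A possible transcript $\tau$ has probability $\prod_tf_t(\tau,v_t)$, and privacy gives $f_t(\tau,1)/f_t(\tau,0)\in[e^{-\epsilon},e^\epsilon]$. Each factor is therefore a nonnegative combination of the two likelihood functions of randomized response (RR). It follows that

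$$\Pr[\tau\mid v]=\sum_oL(\tau,o)\Pr[\mathrm{RR}(v)=o]\qquad\text{with }L\ge0.$$

The RR matrix is invertible, so summing over $\tau$ gives $\sum_\tau L(\tau,o)=1$ for every $o$. The transcript is thus a post-processing of independent RR bits, each with $\gamma_t\le2\epsilon^2$.

Now repeat the proof of Theorem 11 with this fixed box, $V=\epsilon^{-2}$ and $\beta=1$, using Proposition 10 for $d=1$. The last claim follows from Theorem 8, because $V_{\rm key}=O(\epsilon^{-2})$ when $m\le n^{O(1)}$. □
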